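\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\CC{\mathcal{C}}
\def\eps{\varepsilon}

\begin{document}

\title[Locating the support at the optimal rate]{Locating the support of a measure from its marginal moments at the optimal rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lasserre's hierarchy approximates the smallest box containing the support of a measure from the marginal moments of order at most $2d+1$, typically with an error of order $d^{-2}$. For marginals that satisfy Denjoy--Carleman estimates with weights $(M_j)$ at their end points, we give (a) an explicit correction of the hierarchy with error $O\big(d^{-2}\exp(-\frac2\pi\sum_{j\le d}M_{j-1}/M_j)\big)$ and (b) a lower bound of the same order for every method. On these classes, the rate $d^{-2}$ can thus be beaten if and only if the weights are quasianalytic.
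\end{abstract}

\maketitle

\section{Introduction}

A measure is often accessible only through its moments, and a first task is then to find out where it lives. Lasserre \cite[Theorem 3.3]{las} showed how to obtain the smallest box containing the support of a measure on $\R^n$ from the moments of its marginals. Let $[a^*,b^*]$ be the smallest interval supporting a given marginal. Two generalized eigenvalue problems, built from the moments of order at most $2d+1$, give intervals $[a_d,b_d]$ which increase to $[a^*,b^*]$.\footnote{This holds whenever the marginal is determined by its moments. Some such hypothesis has to be added to the statement in \cite{las}, since measures with the same moments may have different smallest intervals.}

The speed of this scheme has since been studied in detail, using the fact that $a_d$ is the smallest zero of an orthogonal polynomial. The error has exact order $d^{-2}$ for Jacobi weights, see de Klerk and Laurent \cite{dkl}, and more generally for doubling measures on an interval, see Mastroianni and Totik \cite{mt}. Laurent and Slot \cite{ls} proved the bound $O(d^{-2}\log^2d)$ for Lebesgue measure on convex bodies and on compact semialgebraic sets with dense interior. Eichinger, Luki\'c and Woracek \cite[Theorem 1.9]{elw} found the asymptotics of the smallest zero when the mass near $a^*$ is regularly varying. In particular, smoothness does not accelerate the hierarchy: its error is of order $d^{-2}$ even for a cube or a ball.

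Other methods are more accurate when a model of the singularity is available. Exact recovery is possible for piecewise D-finite densities (Batenkov \cite{bat1}) and for algebraic boundaries (Lasserre and Putinar \cite{lp}). Jumps of piecewise smooth functions can be located from Fourier data at the optimal rate (Batenkov \cite{bat2}), and branch points are commonly located by fitting a differential equation (see Guttmann \cite{gut}). We ask what can be achieved with no such model. If only bounds on the derivatives of the distribution function are known, how accurately do finitely many moments determine the box?

{\bf Contribution.}
We answer this question up to constant factors. Let $F(t)$ be the mass of $[a^*,a^*+t]$ for a compactly supported marginal, and suppose that $|(t\frac{d}{dt})^jF|\le BM_jF$ for small $t$ and all $j$, where $M_j/j!$ is log-convex. We show that the best possible worst-case error on $a^*$ has the order
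\begin{equation}\label{eps}
\eps_d\,:=\,\frac1{d^2}\,\exp\Big(-\frac2\pi\sum_{j=1}^d\frac{M_{j-1}}{M_j}\Big).
\end{equation}
It is attained by moving $a_d$ to a root of one explicit univariate polynomial whose coefficients are linear in the moments (Theorem \ref{main}). The corrected scheme (i) converges for every measure for which the original one does, and (ii) on the classes above, for large $d$, gives an inner bound at least as good as $a_d$ together with an \emph{outer} bound, both within $O(\eps_d)$ of $a^*$. No method has a smaller order of error (Theorem \ref{lower}). For instance, if $F$ is holomorphic in a sector of half-angle $\theta$, with the natural bounds, the optimal rate is $d^{-2-2\theta/\pi}$. Lasserre's hierarchy is optimal exactly when $\sum_jM_{j-1}/M_j<\infty$, which is the Denjoy--Carleman condition for non-quasianalyticity.

Some information on the measure is indispensable in (ii). The Gauss quadrature with $d+1$ nodes has the given moments and left end point $a_d$, so no inner bound valid for all measures improves on $a_d$. Throughout, the moments are assumed to be known exactly.

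The correction is a Richardson-type extrapolation of the Laplace transform. It rests on the fact that $\prod_j(1-\gamma_j^{-1}\frac{d}{dv})$ acts almost as a translation. Such products come from the inversion theory of Hirschman and Widder \cite{hw}, and they were used in quasianalytic classes by Badalyan \cite{bad}. The constant $2/\pi$ occurs in Hirschman's work \cite{hir} on zeros of quasianalytic functions. In the holomorphic case, the gain from continuing a truncated series to further sheets of a \emph{known} Riemann surface is studied by Costin and Dunne \cite{cd}. To our knowledge, the scheme and the two-sided estimate (\ref{eps}) are new.

\section{Notation and definitions}

Let $\mu$ be a nonzero finite Borel measure on $\R$ with finite moments $y_k=\int x^kd\mu$, and let $a^*\ge-\infty$ and $b^*\le+\infty$ be the infimum and supremum of its support. We write $D=t\frac{d}{dt}$, and $\partial$ for the ordinary derivative.

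\medskip\noindent{\bf Localizing matrix.}
The bound of \cite{las} is
\[
a_d=\max\big\{\beta\,:\,(y_{i+j+1}-\beta y_{i+j})_{i,j=0}^d\succeq0\big\}.
\]
Thus $a^*\le a_d\le b^*$, and $\int(x-a_d)p^2d\mu\ge0$ for all real polynomials $p$ of degree at most $d$.

\medskip\noindent{\bf Weight sequences.}
A \emph{weight sequence} $M$ is given by $M_0=1$ and $M_j=m_1\cdots m_j$, where $m_j/j$ is positive and nondecreasing. Its associated function is
\[
T_M(r):=\sup_{j\ge0}\,r^j/M_j=\prod_{j\ge1}\max(1,r/m_j),\qquad r\ge0.
\]
Since $m_j\ge jm_1$, the rate (\ref{eps}) decays at most like a power of $d$, and it changes by a bounded factor when $d$ does.

\medskip\noindent{\bf Classes of measures.}
When $a^*$ is finite, let $F(t):=\mu([a^*,a^*+t])$. For $0<\rho\le1/2$ and $B\ge1$, the class $\CC=\CC(M,\rho,B)$ consists of all $\mu$ such that $b^*-a^*\le B$, $y_0\le BF(\rho)$, $F$ is smooth on $(0,\rho]$, and
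\begin{equation}\label{class}
|D^jF(t)|\le B\,M_j\,F(t),\qquad 0<t\le\rho,\quad j\ge0.
\end{equation}
No regularity is required beyond $a^*+\rho$. Put $A:=Bm_1$. The case $j=1$ of (\ref{class}) and the bound on $y_0$ give
\begin{equation}\label{doubling}
F(e^ht)\le B\,E(h)\,F(t)\quad(t>0,\ h\in\R),\qquad E(h):=\max(1,e^{Ah}).
\end{equation}

\medskip\noindent{\bf Examples.}
The Gevrey weights $m_j=j^\sigma$, $\sigma>1$, give $\eps_d\asymp d^{-2}$. The Denjoy weights $m_j=j\log(e+j)$ give $\eps_d\asymp d^{-2}(\log d)^{-2/\pi}$. The analytic weights $m_j=j/\theta$ give $\eps_d\asymp d^{-2-2\theta/\pi}$.

By Cauchy's estimates in the variable $\log t$, a compactly supported $\mu$ belongs to a class with $m_j=j/\theta$ under the following condition. Near $0$, $F$ extends holomorphically to the sector $|\arg t|<\theta$ of the Riemann surface of the logarithm, with $|F(t)|=O(F(|t|))$ and $F(2|t|)=O(F(|t|))$. Here are three cases.

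(a) Near $0$, $F(t)=t^\alpha e^{u(\log t)}$, where $u$ is any bounded holomorphic function on $|\operatorname{Im}z|<\theta$ that is real, with $u'\ge-\alpha$, on $\R$. Such an $F$ need not be regularly varying, nor continue beyond the sector.

(b) Near $a^*$, the density is the restriction of a completely monotone function of $x-a^*$. Then $F$ is concave near $0$, and $\theta=\pi/2$ works because $|1-e^{-z}|\le4(1-e^{-|z|})$ for $\operatorname{Re}z\ge0$. The rate is $d^{-3}$.

(c) $\mu$ is a marginal of Lebesgue measure on a compact subanalytic set of positive volume. By Comte, Lion and Rolin \cite{clr}, $F$ is a polynomial in globally subanalytic functions of $t$ and their logarithms. These functions have convergent Puiseux expansions, so $F(t)\sim ct^\alpha(\log t)^k$ uniformly in every sector of finite opening, and every $\theta$ works. We do not claim optimal rates for special subfamilies such as this one.

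\section{Main result}

The smallest box is the product of the smallest intervals of the marginals \cite[Lemma 3.1]{las}, and replacing $y_k$ by $(-1)^ky_k$ exchanges the two end points. So we only treat the left end point of a measure on $\R$, and the letter $n$ is now free to denote any integer. Positive constants $c,C$ may change from line to line and depend only on $m_1$, $\rho$ and $B$.

\subsection{Preliminary bounds}

Let $\mu\in\CC$. We begin with a bound on the original hierarchy, obtained by the standard Jackson kernel argument.

\begin{prop}\label{old}
For all $d\ge1$, $a_d-a^*\le Cd^{-2}$.
\end{prop}
\begin{proof}
Let $l=\lceil A\rceil+1$ and $n=\lfloor d/l\rfloor+1$. The formula $p(B\sin^2\phi)=\big(\frac{\sin n\phi}{n\sin\phi}\big)^{2l}$ defines a polynomial of degree $l(n-1)\le d$. We have $p\ge c$ on $[0,n^{-2}]$ and $0\le p(t)\le\min(1,(B/n^2t)^l)$ on $[0,B]$. Hence $\int p^2dF\ge cF(n^{-2})$, while by (\ref{doubling})
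\[
\int tp^2dF\le Cn^{-2}F(n^{-2})\sum_{i\ge0}2^{i(1+A-2l)}\le Cn^{-2}F(n^{-2}).
\]
Finally, $a_d-a^*\le\int tp^2dF/\int p^2dF$.
\end{proof}

Next we consider the Laplace transform on a logarithmic scale. With $f(v):=F(e^v)$ and $\kappa(h):=\exp(h-e^h)$, put
\[
g(v):=\int\exp\big(-e^{-v}(x-a^*)\big)\,d\mu(x)=\int_\R\kappa(h)f(v+h)\,dh.
\]
The function $g$ is entire. On $\R$ it is nondecreasing and satisfies
\begin{equation}\label{gdoub}
g\ge f/e,\qquad g(v+h)\le B\,E(h)\,g(v).
\end{equation}
Merge the sequences $(m_j)$ and $(2j/\pi)$, $j\ge1$, into one sequence $\lambda_1\le\lambda_2\le\cdots$, and set
\[
L_n:=\lambda_1\cdots\lambda_n=\min_{i+l=n}M_i\,l!\,(2/\pi)^l,\qquad T(r):=\prod_{j\ge1}\max(1,r/\lambda_j).
\]
With $c_*:=\frac12\min(m_1,2/\pi)$ we have
\begin{equation}\label{lam}
c_*j\le\lambda_j\le2j/\pi .
\end{equation}

\begin{lem}\label{deriv}
There is $\delta>0$, depending only on $m_1,\rho,B$, such that
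\[
|g^{(n)}(v)|\le C(n+1)^{A+1}L_n\,g(v)\qquad\text{if } v\le\log\rho\text{ and } 0\le n\le\delta e^{-v}.
\]
\end{lem}
\begin{proof}
We use two estimates on the kernel:
\begin{align}
\int_\R|\kappa^{(l)}(h)|E(h)\,dh&\le C(l+1)^{A+1}\,l!\,(2/\pi)^l,\label{k1}\\
|\kappa^{(l)}(h)|&\le C\,l!\,\exp(h-e^h/6).\label{k2}
\end{align}
For (\ref{k1}), apply Cauchy's formula on circles of radius $r=\frac\pi2\frac{l+1}{l+2}$ and integrate in $h$. Then use $\cos r\ge1/(l+2)$ and
\[
\int_\R|\kappa(h+\mathrm i\phi)|e^{\sigma h}dh=\Gamma(1+\sigma)(\cos\phi)^{-1-\sigma},\qquad \sigma\in\{0,A\},\quad|\phi|<\pi/2.
\]
For (\ref{k2}), use circles of radius $1$ and $e^{-1}\cos1>1/6$.

Choose $i+l=n$ attaining the minimum that defines $L_n$, and let $Y=\log\rho-v\ge0$. In $g^{(n)}(v)=(-1)^n\int\kappa^{(n)}(h)f(v+h)dh$, integrate by parts $i$ times on $(-\infty,Y]$. This bounds $|g^{(n)}(v)|$ by
\begin{multline*}
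\int_{-\infty}^Y|\kappa^{(l)}(h)f^{(i)}(v+h)|\,dh+\sum_{p<i}|\kappa^{(n-1-p)}(Y)f^{(p)}(\log\rho)|\\
+\int_Y^\infty|\kappa^{(n)}(h)|f(v+h)\,dh.
\end{multline*}
By (\ref{class}), (\ref{doubling}) and (\ref{k1}), the first term is at most $C(n+1)^{A+1}L_nf(v)$. For $p<i$ we have $M_p\le M_im_1^{p-i}p!/i!$, whence $M_p(n-1-p)!\le C^nM_i\,n!/i!\le C^nL_n$. Also $n!\le C^nL_n$. By (\ref{k2}), the other terms therefore add up to at most $C^{n+1}L_nf(v)\exp(-e^Y/7)$. Since $e^Y=\rho e^{-v}$, this is at most $CL_nf(v)$ if $\delta$ is small. We conclude with $f\le eg$.
\end{proof}

Fix $q:=\lceil A\rceil+8$. Call a polynomial $P(z)=\prod_{i=1}^n(1-z/\gamma_i)$, $n\ge0$, \emph{admissible} if its roots are real and can be matched one-to-one with some of the entries of the list
\[
q+1,\ q+2,\ q+3,\ldots;\qquad \tfrac\pi2m_1,\ \tfrac\pi2m_2,\ \tfrac\pi2m_3,\ldots,
\]
each root being at least as large as its entry. In that case $\sum_i\gamma_i^{-2}\le C$. The next lemma is where the constant $2/\pi$ enters.

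\begin{lem}\label{prod}
If $P$ is admissible, then $|P(z)|\le C(1+|z|)^{-q}\,T(|z|)$ for $\operatorname{Re}z\ge0$.
\end{lem}
\begin{proof}
Let $r=|z|$, and let $\nu$ be the number of $j$ with $m_j\le r$. Since $m_j/j$ is nondecreasing, $m_j/r\le j/\nu$ for $j\le\nu$, and $r/m_j\le(\nu+1)/j$ for $j>\nu$. Hence, with $0^0=1$,
\begin{align*}
\frac1{T_M(r)^2}\prod_{j\ge1}\Big(1+\frac{4r^2}{\pi^2m_j^2}\Big)
&=\prod_{j\le\nu}\Big(\frac{m_j^2}{r^2}+\frac4{\pi^2}\Big)\prod_{j>\nu}\Big(1+\frac{4r^2}{\pi^2m_j^2}\Big)\\
&\le\Big(\frac{\nu!}{\nu^\nu}\Big)^2\,\frac{\sinh(2\nu+2)}{2\nu+2}\ \le\ e^4.
\end{align*}
Here we used the product formula for $\sinh$ and $\nu!\le e\sqrt{\nu+1}\,\nu^\nu e^{-\nu}$. The same inequality holds for the weights $2j/\pi$. Multiplying the two gives
\[
\prod_{j\ge1}\Big(1+\frac{r^2}{j^2}\Big)\Big(1+\frac{4r^2}{\pi^2m_j^2}\Big)\le e^8\,T(r)^2 .
\]
For $\operatorname{Re}z\ge0$ and $\gamma>0$ we have $|1-z/\gamma|^2\le1+r^2/\gamma^2$. So $|P(z)|^2$ is at most the last product with the factors $1+r^2/j^2$, $j\le q$, removed.
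\end{proof}

We now turn this into a bound on the operator $P(\partial)$ that is independent of its order. In a quasianalytic class one cannot localize by cutoff functions, so we work directly on a half-line.

\begin{lem}\label{stab}
Let $P$ be admissible of degree $n$. Let $u\in C^\infty(\R)$, with $u,\ldots,u^{(n+2)}$ bounded on $(-\infty,w]$. Then
\[
|P(\partial)u(w)|\le C\sum_{j=0}^{n+2}\frac{(j+1)^{2-q}}{L_j}\,\sup_{(-\infty,w]}|u^{(j)}| .
\]
\end{lem}
\begin{proof}
We may take $w=0$. For $\tau\in[0,1]$, the semicircles centered at $0$ of radii $\lambda_1+\tau,\ldots,\lambda_{n+2}+\tau$ cut the right half-plane into regions $U_0,\ldots,U_{n+2}$, numbered outwards and possibly degenerate. For $z$ inside one of them, Cauchy's formula gives
\[
P(z)=\sum_{j=0}^{n+2}\frac1{2\pi\mathrm i}\int_{\partial U_j}P(\zeta)\Big(\frac z\zeta\Big)^j\frac{d\zeta}{\zeta-z},
\]
the last integrand being $O(|\zeta|^{-2})$ at infinity. Since $(z/\zeta)^j-(z/\zeta)^{j+1}=z^j\zeta^{-j-1}(\zeta-z)$, the semicircle between $U_j$ and $U_{j+1}$ contributes $\frac{z^j}{2\pi\mathrm i}\int P(\zeta)\zeta^{-j-1}d\zeta$. Averaging over $\tau$, we get
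\begin{equation}\label{split}
P(z)=\sum_{j=0}^{n+1}\alpha_jz^j+\sum_{j=0}^{n+2}\frac{z^j}{2\pi}\int_\R\frac{\sigma_j(\xi)}{z-\mathrm i\xi}\,d\xi,\qquad\operatorname{Re}z>0 .
\end{equation}
Here $\alpha_jz^j$ is the averaged contribution of the semicircle of radius $\lambda_{j+1}+\tau$, and $\sigma_j(\xi)=P(\mathrm i\xi)(\mathrm i\xi)^{-j}\psi_j(\xi)$. The function $\psi_j$ takes values in $[0,1]$, is $2$-Lipschitz, and vanishes unless $|\xi|\in I_j$, where
\[
I_j=[\lambda_j,\lambda_{j+1}+1]\quad(0\le j\le n+1,\ \lambda_0:=0),\qquad I_{n+2}=[\lambda_{n+2},\infty).
\]

We have $T(r)=r^j/L_j$ on $[\lambda_j,\lambda_{j+1}]$, and $(\log T)'\le1/c_*$ by (\ref{lam}). So $L_jr^{-j}T(r)\le C$ on $[\lambda_j,\lambda_{j+1}+1]$. Lemma \ref{prod} now gives $|\alpha_j|\le C(j+1)^{-q}/L_j$ and
\begin{equation}\label{sym}
|P(\mathrm i\xi)|\,|\xi|^{-j}\le C\,\frac{(j+1)^{2-q}}{L_j}\,(1+|\xi|)^{-2},\qquad|\xi|\in I_j .
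\end{equation}
For $j=n+2$ this follows from the bound at $|\xi|=\lambda_{n+2}$, because $r^{-n}|P(\mathrm ir)|$ is nonincreasing.

Let $S=\sum_i1/\gamma_i$ and $\tilde\sigma_j(\xi)=e^{\mathrm iS\xi}\sigma_j(\xi)$. The logarithmic derivative of $e^{\mathrm iS\xi}P(\mathrm i\xi)$ has modulus at most $|\xi|\sum_i\gamma_i^{-2}\le C|\xi|$. That of $\xi^{-j}$ has modulus at most $1/c_*$ for $|\xi|\in I_j$. So by (\ref{sym}), the $L^2$ norms of $\tilde\sigma_j$ and $\tilde\sigma_j'$ are at most $C(j+1)^{2-q}/L_j$. Put $k_j(h)=\frac1{2\pi}\int\sigma_j(\xi)e^{-\mathrm i\xi h}d\xi$. The Cauchy--Schwarz inequality and Plancherel's theorem, applied to $k_j(\cdot-S)$, yield
\[
\|k_j\|_{L^1}\le C(j+1)^{2-q}/L_j .
\]

It remains to observe that
\[
P(\partial)u(0)=\sum_{j=0}^{n+1}\alpha_ju^{(j)}(0)+\sum_{j=0}^{n+2}\int_{-\infty}^0u^{(j)}(h)k_j(h)\,dh .
\]
For $u(h)=e^{zh}$ with $\operatorname{Re}z>0$, this is (\ref{split}). The difference of the two sides is thus a tempered distribution supported in $(-\infty,0]$ with zero Laplace transform, so it vanishes. Since $k_j\in L^1$, the identity extends from test functions to our $u$ by dominated convergence.
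\end{proof}

\subsection{Computing the smallest interval}

Fix a weight sequence $M$ and an integer $K\ge1$. For $d\ge1$ put $s=d/K$, $N=\lfloor d/K^2\rfloor$ and
\[
\Pi_k:=\prod_{j=1}^N\Big(1+\frac k{K+j}\Big)\Big(1+\frac k{K+\frac\pi2m_j}\Big).
\]
Consider the polynomial
\begin{equation}\label{R}
R_d(\beta):=\sum_{k=0}^d(k-1)\,\Pi_k\,\frac{s^k}{k!}\int(\beta-x)^kd\mu(x),
\end{equation}
whose coefficients are linear in $y_0,\ldots,y_d$. The corrected bound is
\begin{equation}\label{hat}
\hat a_d:=\max\{\beta\in[a_d-1/d,\,a_d]\,:\,R_d(\beta)\le0\},
\end{equation}
with $\hat a_d:=a_d$ if this set is empty.

\begin{thm}\label{main}
{\rm (i)} For every $\mu$ with finite moments and every $K$, we have $\hat a_d\to a^*$ whenever $a_d\to a^*$, with possibly $a^*=-\infty$.

{\rm (ii)} There is $K_0=K_0(m_1,\rho,B)$ with the following property. For each $K\ge K_0$ there are $d_0$ and $C_K$, depending only on $m_1,\rho,B,K$, such that
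\[
\hat a_d-C_K\,\eps_d\ \le\ a^*\ \le\ \hat a_d\ \le\ a_d
\]
for all $d\ge d_0$ and all $\mu\in\CC(M,\rho,B)$.
\end{thm}

\begin{proof}
Part (i) is immediate from (\ref{hat}). In the proof of (ii), the constants $c,C$ do not depend on $K$. Take $K\ge\max(q+A,4/\delta)$ and let $v=-\log s$. For large $d$ we have $v\le\log\rho$ and $2N+5\le\delta s$. So Lemma \ref{deriv} applies on $(-\infty,v]$ to all derivatives of order at most $2N+5$.

Let $\gamma_1,\ldots,\gamma_{2N}$ be the numbers $K+j$ and $K+\frac\pi2m_j$, $1\le j\le N$. They satisfy $\sum_i\gamma_i^{-2}\le C/K$. For each integer $k\ge0$ put
\[
P_k(z)=\prod_{i=1}^{2N}\Big(1-\frac z{\gamma_i+k}\Big),\qquad S_k=\sum_{i=1}^{2N}\frac1{\gamma_i+k},\qquad g_k=g(v-S_k).
\]

\emph{Step 1: a weighted form of Lemma \ref{stab}.} Let $P$ be the product of some of the factors of $P_k$, and let $S$ be the sum of the reciprocals of its roots. We claim that
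\begin{equation}\label{weighted}
|P(\partial)u(w)|\le C\,g(w-S),\qquad u\in\{g'',g'''\},\quad w\le v .
\end{equation}
By Lemma \ref{deriv} and (\ref{lam}), $|u^{(j)}|\le C(j+1)^{A+4}L_j\,g$ on $(-\infty,v]$ for $j\le2N+2$.

Let $\Phi$ be the standard normal distribution function, and put $\chi_0(h)=1-\Phi(h)$ and $\chi_1(h)=e^{-Ah}\Phi(h)$. These functions are entire and are $O(1/E(\operatorname{Re}h))$ in every horizontal strip. By Cauchy's estimates, $|\chi_i^{(l)}(h)|\le C\,l!\,(c_*/2)^l/E(h)$ for real $h$. With $w_0=w-S$, write
\[
u=u_0+e^{A(\cdot-w_0)}u_1,\qquad u_i:=\chi_i(\cdot-w_0)\,u .
\]
Leibniz's rule, (\ref{gdoub}) and the inequality $\binom jl\,l!\,L_{j-l}\le c_*^{-l}L_j$ give
\[
|u_i^{(j)}|\le C(j+1)^{A+4}L_j\,g(w_0)\quad\text{on }(-\infty,w],\qquad j\le2N+2 .
\]
Let $\tilde P(z)=P(z+A)/P(A)$, whose roots are those of $P$ decreased by $A$. Then
\[
P(\partial)u(w)=P(\partial)u_0(w)+e^{AS}P(A)\,\tilde P(\partial)u_1(w),\qquad 0<e^{AS}P(A)\le1 .
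\]
Both $P$ and $\tilde P$ are admissible because $K\ge q+A$. Since $q\ge A+8$, Lemma \ref{stab} gives (\ref{weighted}).

\emph{Step 2: $P_k(\partial)$ is almost a translation.} Fix $k$ and $u\in\{g,g'\}$. For $0\le i\le2N$ let
\[
\varphi_i=\prod_{l\le i}\Big(1-\frac\partial{\gamma_l+k}\Big)u,\qquad v_i=v-\sum_{l>i}\frac1{\gamma_l+k}.
\]
By Taylor's formula,
\[
\varphi_i(v_i)-\varphi_{i-1}(v_{i-1})=-\tfrac12(\gamma_i+k)^{-2}\varphi_{i-1}''(w)
\]
for some $w\in[v_{i-1},v_i]$. By (\ref{weighted}) and (\ref{gdoub}), $|\varphi''_{i-1}(w)|\le Cg(v-S_k+1)\le Cg_k$. Summing over $i$ and taking $K$ large, we obtain
\begin{equation}\label{shift}
|P_k(\partial)u(v)-u(v-S_k)|\le\frac CK\,g_k\le\frac{g_k}4,\qquad u\in\{g,g'\},\quad k\ge0 .
\end{equation}

\emph{Step 3: the sign of the full series.} Let $J(\beta)$ be the sum (\ref{R}) extended over all $k\ge0$. We have two expansions of the same function of $w$, both locally uniformly convergent for complex $w$:
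\[
\int\exp\big(e^{-w}(\beta-x)\big)d\mu=\sum_{k\ge0}\frac{e^{-kw}}{k!}\int(\beta-x)^kd\mu=\sum_{k\ge0}\frac{(\beta-a^*)^k}{k!}\,e^{-kw}g(w).
\]
Apply $(-\partial-1)P_0(\partial)$ at $w=v$, and use $P_0(z-k)=\Pi_kP_k(z)$. The first expansion gives $J(\beta)$, and so the second gives
\[
J(\beta)=\sum_{k\ge0}\eta_k\,\Pi_k\,\frac{s^k(\beta-a^*)^k}{k!},\qquad \eta_k:=(k-1)P_k(\partial)g(v)-P_k(\partial)g'(v).
\]
On $(-\infty,v]$ we have $0\le g'\le Cg$. By (\ref{shift}), there is therefore $k_0=k_0(m_1,\rho,B)\ge1$ such that
\[
\eta_0\le-g_0/2,\qquad|\eta_k|\le Cg_k\quad(k<k_0),\qquad\eta_k\ge g_k\quad(k\ge k_0).
\]
For $k\le k_0$, the bound on $\sum_i\gamma_i^{-2}$ gives $ce^{kS_0}\le\Pi_k\le e^{kS_0}$ and $0\le S_0-S_k\le C$, hence also $g_0\le g_k\le Cg_0$. Put $X=se^{S_0}(\beta-a^*)$. For $X\ge0$ the terms with $k>k_0$ are nonnegative, so that
\[
J(\beta)\ge g_0\Big(cX^{k_0}-C\sum_{k<k_0}X^k\Big).
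\]
Consequently, for some $X_0=X_0(m_1,\rho,B)$,
\begin{equation}\label{sign}
J(a^*)\le-g_0/2,\qquad J(\beta)\ge g_0\quad\text{whenever }X\ge X_0 .
\end{equation}

\emph{Step 4: truncation.} Since $m_j\ge jm_1$, we have $S_0=\log d+\frac2\pi\sum_{j\le d}1/m_j+O(1)$. Thus $se^{S_0}\asymp1/\eps_d$, where the implied constants may depend on $K$. By (\ref{doubling}) and (\ref{gdoub}), $g_0\ge c\,y_0(se^{S_0})^{-A}$. So $g_0/y_0$ decays at most like a power of $d$, uniformly on $\CC$.

Let $l=\lceil2/(\pi m_1)\rceil$. For $k>d$ we have $\Pi_k\le\binom{N+lk}N^2\le4^{(l+1)k}$ and $s^k/k!\le(e/K)^k$. If $K$ is large, it follows that for $\beta\in[a^*,b^*]$,
\[
|J(\beta)-R_d(\beta)|\le y_0\sum_{k>d}k\,(4^{l+1}eB/K)^k\le2^{-d}y_0 .
\]
For large $d$ this is at most $g_0/4$. Then $R_d(a^*)<0$ by (\ref{sign}), and $a^*\in[a_d-1/d,a_d]$ by Proposition \ref{old}. Hence $a^*\le\hat a_d\le a_d\le b^*$ and $R_d(\hat a_d)\le0$. By (\ref{sign}) again, $se^{S_0}(\hat a_d-a^*)<X_0$, that is, $\hat a_d-a^*\le C_K\eps_d$.
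\end{proof}

Running minima of $\hat a_d$ and running maxima of $\hat a_d-C_K\eps_d$, for $d\ge d_0$, give monotone enclosures of $a^*$. If the hypothesis holds at both ends of every marginal, the smallest box is thus squeezed between an inner and an outer box at distance $O(\eps_d)$ from each other.

For the rate alone, the parameters need not be known. They can be selected by intersecting intervals, in the manner of Lepskii \cite{lep}.

\begin{cor}\label{adapt}
Let $\mathcal M$ be a countable family of weight sequences. There are functions $\tilde a_d$ of $y_0,\ldots,y_{2d+1}$ such that $|\tilde a_d-a_d|\le1/d$ for every $\mu$, and $|\tilde a_d-a^*|=O(\eps_d)$ whenever $\mu\in\CC(M,\rho,B)$ for some $M\in\mathcal M$ and some $\rho,B$. Here $\eps_d$ is formed with $M$, and the implied constant depends on $\mu$ and $M$.
\end{cor}
\begin{proof}
Enumerate the triples $(M,K,l)$ with $M\in\mathcal M$ and $K,l$ positive integers. For the $i$th triple let $V_{i,d}=\bigcap_{l\le n\le d}[\hat a_n-l\eps_n,\hat a_n]$, with $V_{i,d}=\R$ if $d<l$. Starting from $[a_d-1/d,a_d]$, intersect successively with $V_{1,d},\ldots,V_{d,d}$, skipping any set that would make the intersection empty. Let $\tilde a_d$ be the right end of the resulting interval.

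Let $\mu\in\CC(M,\rho,B)$. For every triple, $\hat a_n\to a^*$, so $\bigcap_dV_{i,d}\subseteq\{a^*\}$. By compactness, either $a^*\in V_{i,d}$ for all $d$, or $V_{i,d}$ is eventually empty. By Theorem \ref{main}, the first case occurs for some triple $(M,K,l)$ with the given $M$, say the $i_0$th. For large $d$, the interval obtained after $i_0$ steps therefore contains $a^*$ and lies in $V_{i_0,d}$. It also contains $\tilde a_d$, so $|\tilde a_d-a^*|\le l\eps_d$.
\end{proof}

Taking the weights $m_j=j/\theta$ with $\theta/\pi$ rational, one gets a single scheme whose error is $O(d^{-3})$ in Example (b) and is smaller than every power of $1/d$ in Example (c).

\subsection{Optimality}

We finally show that the moments contain no further information on the end point.

\begin{thm}\label{lower}
Let $B\ge3e^{1/m_1}/\rho$. For every $d\ge1$ there are two measures in $\CC(M,\rho,B)$ with the same moments $y_0,\ldots,y_{2d+1}$ whose left end points differ by $c\,\eps_d$, where $c>0$ depends only on $m_1$.
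\end{thm}
\begin{proof}
In this proof the constants depend only on $m_1$. Let $n=2d+2$ and $\epsilon=c\eps_d<1/2$, with $c$ to be chosen. We shall construct a real smooth function $\omega$ on $(0,1]$ such that
\begin{equation}\label{goal}
\int_0^1t^{k-1}\omega(t)\,dt=\frac{\epsilon^k}k\quad(1\le k\le n),\qquad|D^j\omega|\le\frac{M_j}2\quad(j\ge0).
\end{equation}
Then Lebesgue measure on $[\epsilon,1]$ and the measure $(1-\omega)\,dx$ on $[0,1]$ have the same moments up to order $2d+1$. For the second one, $F(t)=t\int_0^1(1-\omega(tx))dx\ge t/2$ on $(0,1]$, and
\[
|D^jF(t)|\le\frac{3t}2\sum_{i=0}^j\binom jiM_{j-i}\le\frac{3t}2M_j\sum_{i=0}^j\frac1{i!\,m_1^i}\le3e^{1/m_1}M_jF(t).
\]
The same computation with $\omega=0$ applies to the first one on $(0,\rho]$. In both cases $y_0\le1\le BF(\rho)$, so both measures belong to $\CC$.

\emph{Step 1: a rational function.} By spectral factorization, there is a real polynomial $H$ of degree $n$, with $H(0)=1$ and all zeros in $\operatorname{Re}z<0$, such that
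\[
|H(\mathrm ir)|^2=\sum_{j=0}^nr^{2j}/M_j^2,\qquad r\in\R .
\]
Its leading coefficient is $1/M_n$. By the Enestr\"om--Kakeya theorem, applied in the variable $r^2$, its zeros have modulus at most $m_n$. Let $\Lambda=\max(4,2/m_1)$ and $R=\Lambda m_n\ge2n$. Choose an integer $p$ with $2^{p/2}\ge6e^\Lambda$, and put
\[
\Omega(z)=\frac1{H(z)\,(1+z/m_n)^{pn}}\prod_{k=1}^n\frac{k-z}{k+z}.
\]
Let $\mathcal G$ be the positively oriented boundary of $\{|z|<R,\ \operatorname{Re}z<0\}$. It encloses all poles of $\Omega$. We claim that
\begin{equation}\label{contour}
T_M(|z|)\,|\Omega(z)|\le1,\qquad z\in\mathcal G .
\end{equation}
If $|z|\le m_n$, then $z$ is imaginary and $T_M(|z|)\le|H(z)|$, which gives (\ref{contour}). If $m_n\le|z|\le R$, then $|z|/m_j\le\Lambda n/j$ for $j>n$, so $T_M(|z|)\le e^{\Lambda n}|z|^n/M_n$. At such points of $\mathcal G$, whether on the axis or on the semicircle,
\[
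|H(z)|\ge\frac{|z|^n}{2^nM_n},\qquad|1+z/m_n|\ge\sqrt2,\qquad\Big|\frac{k-z}{k+z}\Big|\le3 .
\]
So (\ref{contour}) follows from the choice of $p$.

\emph{Step 2: the derivative at the zeros.} Let $T_n(r)=\prod_{j\le n}\max(1,r/m_j)$, which is the largest of the terms $r^j/M_j$, $0\le j\le n$. The ratio $r/m_j$ of consecutive terms is at most $1/2$ once $j\ge2r/m_1$. So $|H(\mathrm ir)|^2\le(2+2r/m_1)T_n(r)^2$ for $r\ge0$. For $r\le m_1/2$ we also have $|H(\mathrm ir)|^2\le1+2r^2/m_1^2$. Altogether,
\[
1\le|H(\mathrm ir)|^2\le(1+Cr^2)\,T_n(r)^2 .
\]
Since $\int_0^\infty r^{-2}\log T_n(r)\,dr=\sum_{j\le n}1/m_j$, Poisson's formula in the right half-plane gives
\[
\log H(k)=\frac{2k}\pi\int_0^\infty\frac{\log|H(\mathrm ir)|}{k^2+r^2}\,dr\le k\Big(\frac2\pi\sum_{j\le n}\frac1{m_j}+C\Big).
\]
Therefore, for $1\le k\le n$,
\begin{equation}\label{der}
\frac1{|\Omega'(k)|}=\frac{H(k)\,(1+k/m_n)^{pn}\,(n+k)!}{k!\,(k-1)!\,(n-k)!}\le H(k)\,e^{pk/m_1}(2n)^{2k}\le\Big(\frac C{\eps_d}\Big)^k .
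\end{equation}

\emph{Step 3: interpolation.} Define
\[
W(z)=\sum_{k=1}^n\frac{\epsilon^k}k\cdot\frac{(1+k)\,\Omega(z)}{(1+z)(z-k)\,\Omega'(k)},\qquad
\omega(t)=\frac1{2\pi\mathrm i}\int_{\mathcal G}W(z)\,t^{-z}dz .
\]
The real rational function $W$ vanishes at infinity, has all its poles inside $\mathcal G$, and satisfies $W(k)=\epsilon^k/k$ for $1\le k\le n$. So $\omega$ is real, and
\[
\int_0^1t^{k-1}\omega(t)\,dt=\frac1{2\pi\mathrm i}\int_{\mathcal G}\frac{W(z)}{k-z}\,dz=W(k)=\frac{\epsilon^k}k .
\]
On $\mathcal G$ we have $|t^{-z}|\le1$ for $0<t\le1$, and $|z|^j|\Omega(z)|\le M_j$ by (\ref{contour}). Moreover $\int_{\mathcal G}|1+z|^{-1}|z-k|^{-1}|dz|\le C$. By (\ref{der}),
\[
|D^j\omega(t)|\le CM_j\sum_{k=1}^n(C\epsilon/\eps_d)^k\le M_j/2
\]
for all $j\ge0$, provided that $c$ is small. This proves (\ref{goal}).
\end{proof}

\begin{cor}\label{minimax}
Let $B\ge3e^{1/m_1}/\rho$ and $\CC=\CC(M,\rho,B)$. As $d\to\infty$,
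\[
\inf_{\Psi:\R^{2d+2}\to\R}\ \sup_{\mu\in\CC}\,|\Psi(y_0,\ldots,y_{2d+1})-a^*|\ \asymp\ \eps_d,\qquad
\sup_{\mu\in\CC}\,(a_d-a^*)\ \asymp\ d^{-2}.
\]
Hence the hierarchy of \cite{las} has the optimal order on $\CC$ if and only if $\sum_jM_{j-1}/M_j<\infty$, whereas (\ref{hat}) has the optimal order for every $M$.
\end{cor}
\begin{proof}
The first relation combines Theorems \ref{main} and \ref{lower}. The upper bound in the second is Proposition \ref{old}. For the lower bound take Lebesgue measure on $[0,1]$, which belongs to $\CC$. Then $a_d$ is the smallest zero of the shifted Legendre polynomial of degree $d+1$, and this zero has order $d^{-2}$ \cite[\S6.21]{sz}.
\end{proof}

Mixed moments would not help in the worst case. The products of the two measures of Theorem \ref{lower} with a fixed compactly supported measure in the remaining coordinates share all moments of total degree at most $2d+1$, and their smallest boxes still differ by $c\,\eps_d$.

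\begin{thebibliography}{99}
\bibitem{bad} G. V. Badalyan, \emph{Quasipower Series and Quasianalytic Classes of Functions}, Transl. Math. Monogr. 216, Amer. Math. Soc., 2002.
\bibitem{bat1} D. Batenkov, Moment inversion problem for piecewise D-finite functions, \emph{Inverse Problems} 25 (2009), 105001.
\bibitem{bat2} D. Batenkov, Complete algebraic reconstruction of piecewise-smooth functions from Fourier data, \emph{Math. Comp.} 84 (2015), 2329--2350.
\bibitem{clr} G. Comte, J.-M. Lion and J.-P. Rolin, Nature log-analytique du volume des sous-analytiques, \emph{Illinois J. Math.} 44 (2000), 884--888.
\bibitem{cd} O. Costin and G. V. Dunne, Uniformization and constructive analytic continuation of Taylor series, arXiv:2009.01962.
\bibitem{dkl} E. de Klerk and M. Laurent, Worst-case examples for Lasserre's measure-based hierarchy for polynomial optimization on the hypercube, \emph{Math. Oper. Res.} 45 (2020), 86--98.
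\bibitem{elw} B. Eichinger, M. Luki\'c and H. Woracek, Necessary and sufficient conditions for universality limits, arXiv:2409.18045.
\bibitem{gut} A. J. Guttmann, Analysis of series expansions for non-algebraic singularities, arXiv:1405.5327.
\bibitem{hir} I. I. Hirschman, On the distributions of the zeros of functions belonging to certain quasi-analytic classes, \emph{Amer. J. Math.} 72 (1950), 396--406.
\bibitem{hw} I. I. Hirschman and D. V. Widder, \emph{The Convolution Transform}, Princeton University Press, 1955.
\bibitem{las} J. B. Lasserre, Bounding the support of a measure from its marginal moments, \emph{Proc. Amer. Math. Soc.} 139 (2011), 3375--3382.
\bibitem{lp} J. B. Lasserre and M. Putinar, Reconstruction of algebraic-exponential data from moments, arXiv:1401.6831.
\bibitem{ls} M. Laurent and L. Slot, Near-optimal analysis of Lasserre's univariate measure-based bounds for multivariate polynomial optimization, \emph{Math. Program.} 188 (2021), 443--460.
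\bibitem{lep} O. V. Lepskii, On a problem of adaptive estimation in Gaussian white noise, \emph{Theory Probab. Appl.} 35 (1990), 454--466.
\bibitem{mt} G. Mastroianni and V. Totik, Uniform spacing of zeros of orthogonal polynomials, \emph{Constr. Approx.} 32 (2010), 181--192.
\bibitem{sz} G. Szeg\H{o}, \emph{Orthogonal Polynomials}, 4th ed., Amer. Math. Soc., 1975.
\end{thebibliography}

\end{document}
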